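# Optimal Noise Rates for Pufferfish Privacy of Summation Queries over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the noise that hides one user's presence in a sum can decrease with the number $K$ of other users. The users are i.i.d. on a fixed alphabet of $m$ real values, and the adversary knows $K$ and their distribution. For zero-mean data, calibration to a Gaussian prior suggests noise of order $K^{-1/2}$. We show that the true order is decided by Diophantine properties of the alphabet. For fixed $\epsilon>0$, $\delta\in[0,1)$, $m\ge3$ and almost every alphabet, the least root-mean-square error of any $(\epsilon,\delta)$-pufferfish private mechanism is $K^{-(m-2)/2+o(1)}$. Laplace noise attains this rate when $\delta>0$, and a mixture of two Laplace noises attains it when $\delta=0$. For zero-mean binary users, no private mechanism has vanishing error. Finally, for $\delta>0$, $m\geq 3$ and an alphabet drawn from any density, the smallest private Laplace scale, explicitly normalized, has a limit distribution that depends only on $m$, $\epsilon$ and $\delta$.

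## I. INTRODUCTION

A total taken over many people seems to say little about any one of them, because the unknown records of the others already act as noise. Differential privacy [1] gives no credit for this uncertainty. Pufferfish privacy [2] does: it requires two secrets to be indistinguishable after averaging over the adversary's prior belief.

Ding [3] calibrates Laplace noise to Gaussian prior beliefs and applies the result to the summation query. For $K+1$ identically distributed users with mean $\mu$ and variance $\sigma^2$, the scale

$$b=\frac1\epsilon\Big(|\mu|+(\sqrt{K+1}-\sqrt K)\,\sigma\,\tau^*(\delta)\Big)\tag{1}$$

hides the presence of one user. Here $\tau^*(\delta)$ is the upper $\delta/2$-quantile of the standard normal distribution. The Gaussian belief is motivated by the central limit theorem (CLT). Condition (1) is only sufficient, and [3] asks how much further the noise can be reduced, naming binary users as a case to study.

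We answer this question for an adversary who uses the actual distribution of finitely valued users. Such an adversary can read the low-order digits of the sum, about which the CLT says nothing.

A count suggests the answer. There are about $K^{(m-1)/2}$ likely histograms of $K$ records over $m$ letters, and their sums lie in an interval of length about $\sqrt K$. The mean gap between likely sums is therefore about $K^{-(m-2)/2}$. One more user moves this pattern, and the noise has to conceal the movement. We prove that the count gives the right exponent for typical alphabets, and we bound the noise for all the others.

### A. Our Contributions

Throughout, $m$, the letter probabilities, $\epsilon$ and $\delta$ are fixed as $K$ grows.

1. For every finite alphabet, we bound the error of every private mechanism from below by an integer approximation error $g(Q)$, with $Q$ of order $\sqrt K$ (Theorem 1). For $\delta>0$ and large $K$, Laplace noise meets this bound up to constant factors in the error and in $K$ (Theorem 2).

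2. For $m\ge3$, the optimal error is $K^{-(m-2)/2+o(1)}$, also when $\delta=0$. This holds for almost every alphabet and for every alphabet of rationally independent algebraic numbers (Corollary 1). For zero-mean users on these alphabets, (1) has the optimal exponent if $m=3$ and is polynomially too large if $m\ge4$. For zero-mean binary users, the error cannot tend to zero.

3. For every finite alphabet, we compute the privacy curve of the Laplace mechanism up to $o(1)$, uniformly over bounded scales (Theorem 3). For $m\ge3$, $\delta>0$ and an alphabet drawn from a density, this gives the limit distribution of the optimal scale (Theorem 4).

The same theorems cover a secret about the value that the user reports. We also find the exponent of the crowd size at which users with narrow Gaussian mixture distributions need no added noise (Corollary 2).

### B. Related Works

The Wasserstein and Kantorovich mechanisms [4], [5] calibrate noise to a transport plan between the two conditional priors. Later work relaxes this calibration [6] and treats Gaussian priors under Rényi divergence [7]. For sums with the users' actual distributions, [8] obtains pure privacy from the Laplace scale solving $\mathbb E e^{|Z|/b}=e^\epsilon$, where $Z$ is the protected record. That scale does not decrease with $K$.

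Exact sums of Bernoulli data and of certain continuous data satisfy approximate privacy guarantees [9], [10]. The histogram likelihood ratio in Appendix B is the multinomial form of the standard binomial calculation in that literature. A noiseless guarantee for general independent data is stated in [11, Theorem 2]. It needs a further hypothesis, since the parity of a sum of $\pm1$ records distinguishes $K$ users from $K+1$.

The closest mathematical work concerns the error in the CLT. Bobkov [12] relates this error to Diophantine approximation. Dolgopyat and Fernando [13] show that, for typical distributions with $m$ atoms, the Edgeworth expansion breaks down at order $K^{-(m-1)/2}$, with a limit law on the space of lattices. We take from them the idea of describing such sums by a random lattice. Their results concern distribution functions, whereas privacy requires control of all events.

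Reducing noise modulo a lattice is familiar from cryptography [14], and mixing in a wide distribution to remove $\delta$ is a standard device. We also use theorems of Schmidt [15], Cassels [16] and Marklof and Strömbergsson [17], stated where they are needed. To our knowledge, the privacy rates and the limit law below are new.

### C. Notation

The Laplace distribution $\mathcal L(b)$ has density $\lambda_b(x)=e^{-|x|/b}/(2b)$. Gaussian distributions are written $\mathcal G(\text{mean},\text{covariance})$. The standard Gaussian density on $\mathbb R^{d-1}$ is $\varphi$, and we split $x\in\mathbb R^d$ as $(x_1,x')$. The unit vectors are $e_1,\dots,e_d$. We write $[t]_+=\max\{t,0\}$, and $\langle t\rangle$ for the distance from $t$ to the nearest integer.

### D. Organization

Section II gives the model. Section III contains the lower and upper bounds, and Section IV the asymptotics of the optimal Laplace scale. Examples and discussion follow. The proofs are in the appendices.

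## II. PRELIMINARIES

The system has one protected user and a crowd of $K$ others. The crowd's records are independent and take the distinct real values $a_0,\dots,a_d$ with positive probabilities $p_0,\dots,p_d$. Thus $m=d+1\ge2$. Put

$$\alpha=(a_i-a_0)_{i=1}^d,\qquad p=(p_i)_{i=1}^d,\qquad \Sigma=\operatorname{diag}(p)-pp^{\mathsf T},\qquad p_*=\min_{0\le i\le d}p_i .$$

One record has variance $\sigma^2=\alpha^{\mathsf T}\Sigma\alpha$, and $\det\Sigma=p_0p_1\cdots p_d$. Let $H\in\mathbb Z^d$ count the occurrences of $a_1,\dots,a_d$ in the crowd, and let $P_H$ be its probability mass function.

### A. Secret pairs

We consider the two kinds of secret pair $(s_1,s_0)$ used in [3].

- **Presence.** Under $s_1$ the protected user contributes an independent record with the crowd's distribution. Under $s_0$ the user is absent.
- **Value.** The user contributes a given real number $z$ under $s_1$, and $z'$ under $s_0$.

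In both cases the sum $X$ satisfies, for a constant $x_0$,

$$X|s_0=x_0+\alpha\cdot H,\qquad X|s_1=x_0+\Delta+\alpha\cdot(H+J),\tag{2}$$

where $J\in\{0,e_1,\dots,e_d\}$ is independent of $H$. For presence, $\Delta=a_0$ and $J$ indicates the user's letter. For value, $\Delta=z-z'$ and $J=0$. We translate so that $x_0=0$.

For presence, $(\alpha,\Delta)$ and the alphabet are related by an invertible integer linear map. Hence "almost every", "algebraic and rationally independent" and "drawn from a density" mean the same for both.

**Definition 1.** A release $Y$ is $(\epsilon,\delta)$-pufferfish private if, for every Borel set $B$ and $j\in\{0,1\}$,

$$\Pr(Y\in B\mid s_j)\le e^\epsilon\Pr(Y\in B\mid s_{1-j})+\delta .$$

### B. Privatization mechanisms

A mechanism generates a real random variable $Y$. It may use the individual records, the secret and the prior. Its error is $\max_j\mathbb E[(Y-X)^2\mid s_j]^{1/2}$. Let $\mathcal E_K$ be the infimum of the error over all $(\epsilon,\delta)$-private mechanisms.

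For $Y=X+N$ with independent $N\sim\mathcal L(b)$, let $\delta_K(b)$ be the least $\delta$ for which Definition 1 holds. The optimal Laplace scale is

$$b_K=\inf\{b>0:\delta_K(b)\le\delta\}.$$

Clearly $\mathcal E_K\le\sqrt2\,b_K$.

## III. FINITE-ALPHABET PRIORS

Define

$$g(Q)=\min\big\{|\Delta-\alpha\cdot n| : n\in\mathbb Z^d,\ \|n\|_1\le Q\big\}.\tag{3}$$

This measures how closely a change of size $Q$ in the crowd's histogram can imitate the secret.

**Theorem 1.** Let $\epsilon>0$ and $\delta\in[0,1)$, and put

$$\kappa=\frac{1-\delta}{2(1+e^\epsilon)},\qquad \bar Q=1+\frac{2\sqrt{dK}}{\kappa}.$$

Every $(\epsilon,\delta)$-private mechanism has $|Y-X|\ge g(\bar Q)/2$ with probability at least $\kappa$ under one of the two secrets. In particular,

$$\mathcal E_K\ge\tfrac12\sqrt\kappa\;g(\bar Q).$$

The proof is in Appendix A. Conversely, the crowd's randomness hides the shift $\alpha\cdot n$, so added noise only has to hide the remainder in (3).

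**Theorem 2.** Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $b>0$. Consider the conditions

$$Q_\delta:=\frac{\epsilon}{42}\sqrt{\frac{Kp_*}{\ln(2m/\delta)}}\ \ge1,\qquad b\ge\frac{2\,g(Q_\delta)}{\epsilon}.\tag{4}$$

(a) Under (4), adding $\mathcal L(b)$ noise is $(\epsilon,\delta)$-private.

(b) Let $b'=\frac2\epsilon\big(|\Delta|+(K+1)(\max_i a_i-\min_i a_i)\big)$. Suppose that $b<b'$ and that (4) holds with $\delta=\frac\epsilon2(b/b')^3$. Add $\mathcal L(b')$ noise with probability $(b/b')^2$, and $\mathcal L(b)$ noise otherwise. This mechanism is $(\epsilon,0)$-private and has error at most $2b$.

The proof is in Appendix B.

### A. The optimal exponent

**Corollary 1.** Fix $\epsilon>0$.

(a) Let $m\ge3$. The following holds for Lebesgue-almost every $(\alpha,\Delta)$, and for every $(\alpha,\Delta)$ whose coordinates are algebraic and linearly independent over $\mathbb Q$. For all positive letter probabilities and all $\delta\in[0,1)$,

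$$\mathcal E_K=K^{-(m-2)/2+o(1)}.$$

If $\delta>0$, the same is true of $b_K$.

(b) Let $m\ge3$ and $\delta\in(0,1)$. For the presence secret and the alphabet $\{-1\}\cup\{2^{1+i/d}-1:0\le i<d\}$, both $\mathcal E_K$ and $b_K$ are $\Theta(K^{-(m-2)/2})$.

(c) Let $\delta\in[0,1)$. If $\alpha\in t\mathbb Z^d$ and $\Delta\notin t\mathbb Z$ for some $t>0$, then $\mathcal E_K\ge\frac12\sqrt\kappa\operatorname{dist}(\Delta,t\mathbb Z)$ for every $K$. This covers the presence secret for all zero-mean binary users.

The proof is in Appendix C. The exceptional set in (a) does not depend on the probabilities, so zero-mean distributions are included.

### B. Gaussian mixture users

The arithmetic effect persists when each letter is blurred into a narrow Gaussian component.

**Corollary 2.** Let $m\geq3$ and $(\alpha,\Delta)$ be as in Corollary 1(a). Fix the probabilities, $\epsilon>0$ and $\delta\in(0,1)$. Replace the distribution of a record by $\sum_ip_i\,\mathcal G(a_i,\varsigma^2)$. As $\varsigma\to0$, the least $K\geq1$ for which the exact sum is $(\epsilon,\delta)$-private is $\varsigma^{-2/(m-1)+o(1)}$.

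The proof is in Appendix F.

## IV. THE OPTIMAL LAPLACE SCALE

We now determine the factor in front of $K^{-(m-2)/2}$. Put

$$T_K=\sqrt{\det(K\Sigma)},\qquad \ell_K=\frac{\sigma\sqrt K}{T_K}=\frac{\sigma}{\sqrt{p_0\cdots p_d}}\,K^{-(m-2)/2}.$$

Let $u=\Sigma^{1/2}\alpha/\sigma$, which is a unit vector. Choose an orthogonal matrix $R$ with $Ru=e_1$, and set

$$A_K=\operatorname{diag}(T_K,1,\dots,1)\,R\,(K\Sigma)^{-1/2},\qquad \Lambda_K=A_K\mathbb Z^d,\qquad \xi_K=\frac{\Delta}{\ell_K}e_1.\tag{5}$$

The lattice $\Lambda_K$ has covolume one. The first coordinate of $A_Kh$ is $\alpha\cdot h/\ell_K$, the sum measured in units of $\ell_K$.

For any lattice $\Lambda$ of covolume one, $\xi\in\mathbb R^d$ and $\beta>0$, define

$$\Theta(x)=\sum_{v\in\Lambda}\lambda_\beta(x_1-v_1)\,\varphi(x'-v'),\qquad
\Psi_\beta(\Lambda,\xi)=\int_{\mathbb R^d/\Lambda}\big[\Theta(x-\xi)-e^\epsilon\Theta(x)\big]_+dx .$$

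Thus $\Theta$ is the density, modulo $\Lambda$, of a vector with one Laplace coordinate and $d-1$ Gaussian coordinates. The curator supplies the Laplace coordinate and the crowd supplies the others. If $d=1$, the Gaussian factor is absent.

**Theorem 3.** Fix any finite alphabet, its probabilities, the secret pair, $\epsilon>0$ and $C>0$. As $K\to\infty$,

$$\sup_{0<b\le C}\big|\delta_K(b)-\Psi_{b/\ell_K}(\Lambda_K,\xi_K)\big|\longrightarrow0 .$$

The proof is in Appendix D.

Now let $\Lambda$ have the Haar distribution, the $\mathrm{SL}_d(\mathbb R)$-invariant probability measure on lattices of covolume one. Given $\Lambda$, let $\xi$ be uniform on $\mathbb R^d/\Lambda$.

**Theorem 4.** Fix $m\ge3$, the letter probabilities, $\epsilon>0$ and $\delta\in(0,1)$. Almost surely, the equation $\Psi_\beta(\Lambda,\xi)=\delta$ has a unique solution $\beta^*\in(0,\infty)$. Let $(\alpha,\Delta)$ be drawn from any density on $\mathbb R^m$ and made public.

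(a) The ratio $b_K/\ell_K$ converges in distribution to $\beta^*$.

(b) Almost surely, $\liminf_K b_K/\ell_K=0$ and $\limsup_K b_K/\ell_K=\infty$.

(c) For every $\eta>0$ there is a constant $C$ such that, for each large $K$, we have $b_K\le C\,\mathcal E_K$ outside an event of probability at most $\eta$.

The proof is in Appendix E. The law of $\beta^*$ depends only on $m$, $\epsilon$ and $\delta$. By (b), the $o(1)$ in the rate for $b_K$ cannot be replaced by a constant factor. For almost every $(\alpha,\Delta)$, each rule $b=CK^{-(m-2)/2}$ fails to be private for infinitely many $K$.

## V. EXAMPLES

The table applies Theorem 2 and Corollary 1 to the presence secret, with fixed $\epsilon>0$ and $\delta\in(0,1)$.

| Alphabet | Optimal error $\mathcal E_K$ |
|---|---|
| $\{0,1\}$ | $0$ for large $K$ |
| $\{-1,1\}$ | $\Theta(1)$ |
| $\{-1,\,1,\,2\sqrt2-1\}$ | $\Theta(K^{-1/2})$ |
| $\{-1,\,1,\,2^{4/3}-1,\,2^{5/3}-1\}$ | $\Theta(K^{-1})$ |
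| $\{1,-\sqrt2,\sqrt3,-\sqrt5,\sqrt6,-\sqrt7\}$ | $K^{-2+o(1)}$ |

The first row has $g=0$ and recovers the noiseless privacy of counts [9]. Each of the other alphabets supports a zero-mean distribution, which can be rescaled to unit variance. Rule (1) then prescribes the same noise for all four. No rule that uses only the mean and variance of a record can give their four different orders.

For $\{-1,1\}$, Theorem 3 is explicit. We have $\ell_K=2$, $\Lambda_K=\mathbb Z$ and $\xi_K\equiv\frac12$. On $[0,1]$, the density $\Theta(x)$ is proportional to $\cosh((2x-1)/b)$. Hence, for fixed $b$, $\delta_K(b)\to0$ if and only if $\cosh(1/b)\le e^\epsilon$. Along any sequence $b\to0$, including (1) with $\mu=0$, we get $\delta_K(b)\to1$.

This does not contradict [3], whose guarantee is for the Gaussian belief. It shows that the CLT does not transfer that guarantee to the actual distribution.

## VI. DISCUSSION

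### A. Finite precision

The results do not depend on storing irrational numbers exactly. Changing each coordinate of $(\alpha,\Delta)$ by at most $\eta$ changes $g(Q)$ by at most $(Q+1)\eta$. The alphabets of Corollary 1(b), rounded to accuracy $\eta$, therefore obey the same bounds for $K$ up to a constant multiple of $\eta^{-2/(m-1)}$.

### B. Scope and open questions

As in [3], the adversary knows the size of the crowd. If crowd members may themselves be absent, then $0$ is a letter, and the presence secret behaves like the first row of the table. The results for a value secret with a typical $\Delta$ still apply.

We have not optimized the dependence on $m$, $p_*$, $\epsilon$ or $\delta$. We also leave open whether $\mathcal E_K/\ell_K$ has a limit distribution. Theorem 4 gives only its order.

## VII. CONCLUSION

For i.i.d. users on a typical alphabet of $m\ge3$ values, the error of a pufferfish private sum can be reduced to $K^{-(m-2)/2+o(1)}$ and no further. For $\delta>0$, Laplace noise attains this rate, and its optimal scale fluctuates according to a universal law on lattices. For zero-mean binary users, the error stays bounded away from zero however large the crowd is.

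## APPENDIX A: PROOF OF THEOREM 1

Put $G=g(\bar Q)$. We may assume $G>0$. We have

$$\mathbb E\|H-Kp\|_1\le\sum_{i=1}^d\sqrt{Kp_i}\le\sqrt{dK}.$$

By Markov's inequality, $H$ lies in $\mathcal T=\{h\in\mathbb Z^d:\|h-Kp\|_1\le\sqrt{dK}/\kappa\}$ with probability at least $1-\kappa$.

Let $\mathcal X_j$ be the set of values of $X|s_j$ in (2) that arise from $H\in\mathcal T$. A point of $\mathcal X_1$ and a point of $\mathcal X_0$ differ by $\Delta-\alpha\cdot n$ with $\|n\|_1\le\bar Q$. The two sets are therefore at distance at least $G$.

Let $B=\{y:\operatorname{dist}(y,\mathcal X_1)<G/2\}$ and $q=\max_j\Pr(|Y-X|\ge G/2\mid s_j)$. Then

$$\Pr(Y\in B\mid s_1)\ge1-\kappa-q,\qquad \Pr(Y\in B\mid s_0)\le\kappa+q .$$

Privacy gives $(1+e^\epsilon)(\kappa+q)\ge1-\delta$, so $q\ge\kappa$. ∎

## APPENDIX B: PROOF OF THEOREM 2

**(a)** Write $Q=Q_\delta$ and $\theta=\sqrt{3\ln(2m/\delta)/(Kp_*)}$. Then $\theta Q\le\epsilon/24$, so $\theta\le1/24$. Since $\theta^2Kp_*>1$, we also have $4Q\le\theta Kp_*$.

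Let $n$ attain $g(Q)$ and put $r=\Delta-\alpha\cdot n$, so that $|r|\le\epsilon b/2$. Condition on $J$ and put $w=n+J$. Then

$$X|s_1=r+\alpha\cdot(H+w).$$

Add the coordinates $h_0=K-\sum_{i\ge1}h_i$ and $w_0=-\sum_{i\ge1}w_i$. We have $\sum_{i=0}^d|w_i|\le2(Q+1)\le4Q$.

Call $h$ typical if $|h_i-Kp_i|\le\theta Kp_i$ for $0\le i\le d$. By the Chernoff bound, $H$ is atypical with probability at most $2me^{-\theta^2Kp_*/3}=\delta$. For typical $h$, all $h_i+w_i$ are positive, and

$$\frac{P_H(h)}{P_H(h+w)}=\prod_{i=0}^d\frac{(h_i+w_i)!}{h_i!\,(Kp_i)^{w_i}} .$$

The right side is a product of at most $4Q$ factors $(k/(Kp_i))^{\pm1}$ with $|k/(Kp_i)-1|\le2\theta$. Each factor is at most $e^{3\theta}$. The same argument applies to $-w$, so

$$P_H(h)\le e^{\epsilon/2}P_H(h\pm w).\tag{6}$$

The two output densities are

$$f_0(y)=\sum_hP_H(h)\lambda_b(y-\alpha\cdot h),\qquad f_1(y)=\sum_hP_H(h)\lambda_b\big(y-r-\alpha\cdot(h+w)\big).$$

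A shift by $r$ changes $\lambda_b$ by a factor of at most $e^{\epsilon/2}$. By (6), a typical term $h$ of $f_1$ is at most $e^\epsilon$ times the term $h+w$ of $f_0$. Likewise, a typical term $h$ of $f_0$ is at most $e^\epsilon$ times the term $h-w$ of $f_1$. After averaging over $J$,

$$f_j\le e^\epsilon f_{1-j}+\rho_j,\qquad j=0,1.\tag{7}$$

Here $\rho_j$ is a nonnegative combination of translates of $\lambda_b$, centered at possible values of $X$, with total weight at most $\delta$. Integrating (7) proves (a).

**(b)** Put $q=(b/b')^2$, and let $F_j$ be the output density under $s_j$ with noise $\mathcal L(b')$. Any two possible values of $X$ differ by at most $\epsilon b'/2$. Hence $\lambda_{b'}(y-x)\le e^{\epsilon/2}F_{1-j}(y)$ for every possible value $x$. Using also $\lambda_b\le(b'/b)\lambda_{b'}$, we get

$$F_j\le e^{\epsilon/2}F_{1-j},\qquad \rho_j\le\delta\frac{b'}{b}e^{\epsilon/2}F_{1-j}=q\,\frac\epsilon2\,e^{\epsilon/2}F_{1-j}.$$

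With (7) and $1+\epsilon/2\le e^{\epsilon/2}$, this gives

$$(1-q)f_j+qF_j\le e^\epsilon\big((1-q)f_{1-j}+qF_{1-j}\big).$$

The noise has variance at most $2b^2+2qb'^2=4b^2$. ∎

## APPENDIX C: PROOF OF COROLLARY 1

We use two classical results.

*Schmidt's theorem* [15]. Suppose that $1,\omega_1,\dots,\omega_r$ are real algebraic numbers, linearly independent over $\mathbb Q$, and let $\eta>0$. Then only finitely many tuples of nonzero integers satisfy $\langle k\cdot\omega\rangle\,|k_1\cdots k_r|^{1+\eta}<1$.

*Transference* [16, Ch. V, Theorem VI]. Let $\omega\in\mathbb R^r$. Suppose that no nonzero $k\in\mathbb Z^r$ has $\|k\|_\infty<U$ and $\langle k\cdot\omega\rangle<t$. Put $A=\frac12(1+\lfloor t^{-1}U^{-r}\rfloor)$. Then for every real $y$ there is $k\in\mathbb Z^r$ with $\|k\|_\infty\le AU$ and $\langle k\cdot\omega-y\rangle\le At$.

**(a)** Let $\omega=(\alpha_1,\dots,\alpha_{d-1},\Delta)/\alpha_d$. In both cases of the statement, for every $\eta>0$ there is $c\in(0,1)$ such that

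$$\langle k\cdot\omega\rangle\ge c\prod_{i=1}^d\max\{1,|k_i|\}^{-1-\eta}\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\}.\tag{8}$$

In the algebraic case, apply Schmidt's theorem to each subset of the coordinates. For almost every $\omega$, use the Borel–Cantelli lemma: the set $\{\omega\in[0,1]^d:\langle k\cdot\omega\rangle\le t\}$ has measure at most $2t$, and the products in (8) are summable.

Taking $k=(-n_1,\dots,-n_{d-1},1)$ in (8) gives

$$g(Q)\ge c\,|\alpha_d|\,Q^{-(d-1)(1+\eta)}\qquad(Q\ge1).\tag{9}$$

Taking $k_d=0$ shows that transference applies to $(\omega_1,\dots,\omega_{d-1})$ with $t=cU^{-(d-1)(1+\eta)}$, for any $U\ge1$. Then $A=O(U^{(d-1)\eta})$. Use it with $y=\omega_d$ to obtain $n_1,\dots,n_{d-1}$, and let $n_d$ be the integer nearest to $\omega_d-\sum_{i<d}n_i\omega_i$. This gives, for a constant $C$,

$$g\big(CU^{1+(d-1)\eta}\big)\le CU^{-(d-1)}.\tag{10}$$

Since $\eta$ is arbitrary, $g(Q)=Q^{-(d-1)+o(1)}$, and $d-1=m-2$.

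Theorem 1 now gives the lower bounds. For the upper bounds we may replace $\epsilon$ by $\min\{\epsilon,1\}$. Theorem 2(a) handles $\delta>0$. For $\delta=0$, apply Theorem 2(b) with $b=K^{-(d-1)/2+\eta}$ for small $\eta>0$. The auxiliary $\delta$ is then of polynomial order in $1/K$, so $Q_\delta=K^{1/2-o(1)}$ and (4) holds for large $K$.

**(b)** Put $\zeta=2^{1/d}$. Order the letters so that $\Delta=-1$, $\alpha_d=2$ and $\alpha_i=2\zeta^i$ for $i<d$.

Consider a nonzero integer combination of $1,\zeta,\dots,\zeta^{d-1}$ with coefficients $O(U)$. Its field norm is a nonzero integer, and its other $d-1$ conjugates are $O(U)$. Its absolute value is therefore at least a constant times $U^{-(d-1)}$.

This applies to $\Delta-\alpha\cdot n$, whose rational coefficient is odd. It also applies to $\sum_{i=1}^{d-1}k_i\zeta^i$ minus the nearest integer, for $k\ne0$. So (9) and (10) hold with $\eta=0$, and $g(Q)=\Theta(Q^{-(d-1)})$. Apply Theorems 1 and 2(a).

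**(c)** Here $g(Q)\ge\operatorname{dist}(\Delta,t\mathbb Z)$ for every $Q$, so Theorem 1 applies. Zero-mean binary users have letters $a_0<0<a_1$, and we take $t=a_1-a_0$. ∎

## APPENDIX D: PROOF OF THEOREM 3

*Step 1: a local limit estimate.* Let $\gamma_K$ be the density of $\mathcal G(Kp,K\Sigma)$, and put

$$D_K(v)=\sum_{h\in\mathbb Z^d}|P_H(h)-\gamma_K(h+v)| .$$

Poisson summation shows that $D_K(v)$ is bounded uniformly in $K$ and $v$.

The lattice local limit theorem [18, §22] states that $\sup_hK^{d/2}|P_H(h)-\gamma_K(h)|\to0$. The standard Gaussian density is Lipschitz, so this remains true with $\gamma_K(h+v_K)$ when $v_K=o(\sqrt K)$. This controls the $O(K^{d/2})$ terms within distance $M\sqrt K$ of $Kp$. The remaining terms have a uniformly small sum when $M$ is large. Thus $D_K(v_K)\to0$. By boundedness,

$$\mathbb E\,D_K(V_K)\to0\quad\text{whenever }V_K/\sqrt K\to0\text{ in probability}.\tag{11}$$

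*Step 2: lifting the output to $\mathbb R^d$.* Take any sequence of scales $b\in(0,C]$ and put $\beta=b/\ell_K$. Drop the index $K$ from $A$, $\Lambda$ and $\xi$. Let $c=A(Kp)$, and let $\phi$ be the density of $\mathcal G(c_1,T_K^2)$. By (5),

$$\gamma_K(A^{-1}x)=\phi(x_1)\,\varphi(x'-c').\tag{12}$$

Replace $Y$ by $(Y/\ell_K,\ c'+K^{-1/4}G)$, where $G\sim\mathcal G(0,I_{d-1})$ is independent of everything else. This does not change $\delta_K(b)$. Let $\chi$ be the density of the appended coordinates. Under $s_0$, the new output has density

$$f_0(x)=\sum_hP_H(h)\,\lambda_\beta\big(x_1-(Ah)_1\big)\,\chi(x').$$

Put $W(x)=\phi(x_1)\chi(x')$. Then $W(x)\Theta(x)$ is the same sum with $P_H(h)$ replaced by $\phi(x_1)\varphi(x'-(Ah)')$. Substitute $t=x_1-(Ah)_1$ and $y=x'-c'$. By (12) and the symmetry of $\varphi$, this replacement equals $\gamma_K(h+A^{-1}(t,-y))$. Integrating term by term gives

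$$\|f_0-W\Theta\|_1\le\mathbb E\,D_K(V),\qquad V=A^{-1}\big(N/\ell_K,\,-K^{-1/4}G\big).$$

The same calculation under $s_1$, conditioned on $J$, gives

$$\|f_1-W\,\Theta(\cdot-\xi)\|_1\le\mathbb E\,D_K(V+A^{-1}\xi+J).$$

By (5),

$$\|(K\Sigma)^{-1/2}V\|_2^2=\frac{N^2}{\sigma^2K}+\frac{\|G\|_2^2}{\sqrt K},\qquad \|(K\Sigma)^{-1/2}A^{-1}\xi\|_2=\frac{|\Delta|}{\sigma\sqrt K}.$$

So (11) shows that both $L^1$ distances tend to zero.

*Step 3: folding onto the torus.* Since $\Theta$ is $\Lambda$-periodic,

$$\int[f_1-e^\epsilon f_0]_+=\int_{\mathbb R^d/\Lambda}\overline W(x)\,[\Theta(x-\xi)-e^\epsilon\Theta(x)]_+\,dx+o(1),$$

where $\overline W(x)=\sum_{v\in\Lambda}W(x+v)$.

The function $W(A\,\cdot)$ is a Gaussian density with covariance at least $\sqrt K\,\Sigma$. Poisson summation over $\mathbb Z^d$ gives

$$\sup_x|\overline W(x)-1|\le\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-2\pi^2\sqrt K\,k^{\mathsf T}\Sigma k}\longrightarrow0 .$$

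Hence $\int[f_1-e^\epsilon f_0]_+=\Psi_\beta(\Lambda,\xi)+o(1)$. Exchanging the secrets gives $\Psi_\beta(\Lambda,-\xi)+o(1)$, and $\Psi_\beta(\Lambda,-\xi)=\Psi_\beta(\Lambda,\xi)$ because $\Theta$ is even. The larger of the two integrals is $\delta_K(b)$. The sequence of scales was arbitrary, so the convergence is uniform. ∎

## APPENDIX E: PROOF OF THEOREM 4

We use the following equidistribution theorem [17, §5]. Let $L$ be a fixed lattice of covolume one in $\mathbb R^d$, $d\ge2$. Let $u$ have a density on the unit sphere. Let $R(u)$ be a rotation with $R(u)u=e_1$, smooth in $u$ away from one point. Then

$$\operatorname{diag}(\tau^{-(d-1)},\tau,\dots,\tau)\,R(u)L$$

converges in distribution to a Haar lattice as $\tau\to\infty$. We use this choice of $R$ in (5).

*Step 1: continuity and monotonicity.* Write $\Lambda=M\mathbb Z^d$ with $M\in\mathrm{SL}_d(\mathbb R)$, and put $\psi_\beta(x)=\lambda_\beta(x_1)\varphi(x')$. By Scheffé's lemma, $\psi_\beta(M\cdot-\xi)$ depends continuously on $(\beta,M,\xi)$ in $L^1(\mathbb R^d)$. Periodization is an $L^1$ contraction, so $\Psi$ is jointly continuous.

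For $\beta'>\beta$, comparing characteristic functions gives

$$\mathcal L(\beta')=\mathcal L(\beta)*\nu,\tag{13}$$

where $\nu$ puts mass $(\beta/\beta')^2$ at zero and is otherwise $\mathcal L(\beta')$. Hence $\Psi_\beta$ is nonincreasing in $\beta$. For the same reasons, $\delta_K(b)$ is continuous and nonincreasing in $b$.

*Step 2: the root $\beta^*$.* Almost surely, the following two properties hold.

- No nonzero vector of the dual lattice $\Lambda^*$ has first coordinate zero. By the Kronecker–Weyl theorem, translation along $e_1$ is then uniquely ergodic on $\mathbb R^d/\Lambda$ and has dense orbits.
- No vector of $\Lambda$ has first coordinate $\xi_1$.

Fix such a pair $(\Lambda,\xi)$.

The Fourier coefficients of $\Theta$ are $(1+4\pi^2\beta^2k_1^2)^{-1}e^{-2\pi^2\|k'\|_2^2}$ for $k\in\Lambda^*$. They are summable, and for $k\ne0$ they decrease to zero as $\beta\to\infty$. So $\Theta\to1$ uniformly, and $\Psi_\beta\to0$.

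For any $t>0$, the compact set $\{0\}\times\{\|x'\|_2\le t\}$ and its translate by $\xi$ have disjoint images in the torus. These images have disjoint neighborhoods. As $\beta\to0$ and then $t\to\infty$, the neighborhoods carry almost all the mass of $\Theta$ and $\Theta(\cdot-\xi)$, respectively. So $\Psi_\beta\to1$ as $\beta\to0$.

Suppose now that $\Psi_\beta>0$. The continuous function $F=\Theta(\cdot-\xi)-e^\epsilon\Theta$ has negative integral, so it takes both signs. The measure $\nu$ in (13), placed along $e_1$, has full support in the torus. Therefore $[F*\nu]_+<[F]_+*\nu$ everywhere, and integration gives $\Psi_{\beta'}<\Psi_\beta$.

It follows that $\beta^*$ exists and is unique. Moreover, for $x>0$,

$$\Psi_x<\delta\iff\beta^*<x,\qquad \Psi_x\le\delta\iff\beta^*\le x.\tag{14}$$

*Step 3: equidistribution.* Put $\tau=T_K^{1/d}$ and $L=(\det\Sigma)^{-1/(2d)}\Sigma^{1/2}\mathbb Z^d$. By (5),

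$$\Lambda_K^*=\operatorname{diag}(\tau^{-(d-1)},\tau,\dots,\tau)\,R(u)L .$$

The vector $u$ has a density on the sphere because $\alpha$ has a density. Duality is a homeomorphism that preserves the Haar distribution. Hence $\Lambda_K$ converges in distribution to $\Lambda$.

To include the shift, let $\Phi(\Lambda,\xi)$ be any continuous function of $\Psi_x(\Lambda,\xi)\in[0,1]$. Let $\bar\Phi(\Lambda)$ be its average over $\xi$, and put

$$\Phi_S(\Lambda,\xi)=\frac1S\int_0^S\Phi(\Lambda,\xi+te_1)\,dt,\qquad r_S(\Lambda)=\sup_\xi|\Phi_S(\Lambda,\xi)-\bar\Phi(\Lambda)| .$$

Both $\bar\Phi$ and $r_S$ are bounded and continuous, as one sees by writing $\xi=My$ with $y\in[0,1]^d$.

Neither $\Lambda_K$ nor $\ell_K$ depends on $\Delta$, and $\ell_K\to0$ for each $\alpha$ because $m\ge3$. Translation is continuous in $L^1$. So, for fixed $t$, the law of $(\alpha,\Delta+t\ell_K)$ tends to that of $(\alpha,\Delta)$ in total variation. Therefore

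$$\mathbb E\,\Phi(\Lambda_K,\xi_K)=\mathbb E\,\Phi_S(\Lambda_K,\xi_K)+o(1),$$

and consequently

$$\limsup_K\big|\mathbb E\,\Phi(\Lambda_K,\xi_K)-\mathbb E\,\bar\Phi(\Lambda)\big|\le\mathbb E\,r_S(\Lambda).$$

By unique ergodicity and dominated convergence, the right side tends to zero as $S\to\infty$. Thus $\Psi_x(\Lambda_K,\xi_K)$ converges in distribution to $\Psi_x(\Lambda,\xi)$.

*Step 4: part (a).* Theorem 3 holds for each $(\alpha,\Delta)$. By Step 3, $\delta_K(x\ell_K)$ therefore converges in distribution to $\Psi_x(\Lambda,\xi)$. By Step 1, $b_K\le x\ell_K$ if and only if $\delta_K(x\ell_K)\le\delta$. The portmanteau theorem and (14) give

$$\Pr(\beta^*<x)\le\liminf_K\Pr(b_K\le x\ell_K)\le\limsup_K\Pr(b_K\le x\ell_K)\le\Pr(\beta^*\le x).\tag{15}$$

This proves (a).

*Step 5: part (b).* Fix $x>0$. We have $\Psi_x(\Lambda,0)=0$. On the other hand, take $\Lambda=\operatorname{diag}(t,1/t,1,\dots,1)\mathbb Z^d$ and $\xi=te_1/2$. Testing the first coordinate modulo $t$ shows that $\Psi_x\to1$ as $t\to\infty$.

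The law of $(\Lambda,\xi)$ has full support, and $\Psi_x$ is continuous. By (14), the left end of (15) is therefore positive and the right end is below one.

Suppose that $b_K\le x\ell_K$ for all $K\ge K_0$ on a set of $(\alpha,\Delta)$ of positive Lebesgue measure. A density supported on that set contradicts (15). The same argument excludes $b_K>x\ell_K$ for all $K\ge K_0$. Taking all rational $x>0$ and all $K_0$ proves (b).

*Step 6: part (c).* Fix $\alpha$ and a bounded interval $I$. Once $n_1,\dots,n_{d-1}$ are chosen, only $O(1)$ values of $n_d$ put $\alpha\cdot n$ within a bounded distance of $I$. So, for $x\le1$, the set of $\Delta\in I$ with $g(\bar Q)\le x\ell_K$ has measure $O(\bar Q^{d-1}x\ell_K)=O(x)$, uniformly in $K$.

Given $\alpha$, the variable $\Delta$ has a density. Dominated convergence then yields

$$\sup_K\Pr\big(g(\bar Q)\le x\ell_K\big)\to0\qquad\text{as }x\to0 .$$

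By Theorem 1, $\mathcal E_K$ is at least a constant times $\ell_K$ outside an event of probability at most $\eta/2$. By (a), for large $K$, $b_K$ is at most a constant times $\ell_K$ outside another such event. ∎

## APPENDIX F: PROOF OF COROLLARY 2

The exact sum equals the finite-alphabet sum (2) plus independent Gaussian noise of variance $K\varsigma^2$ or $(K+1)\varsigma^2$. It is therefore a mechanism with error at most $\varsigma\sqrt{K+1}$. If it is private, Theorem 1 and (9) give $\varsigma\ge c_\eta K^{-d/2-\eta}$ for every $\eta>0$, with $c_\eta>0$ independent of $K$ and $\varsigma$. Hence $K\ge\varsigma^{-2/d+o(1)}$.

Conversely, take $K=\lceil\varsigma^{-2/d-\eta}\rceil$. Then $\varsigma\sqrt K\ge K^{-(d-1)/2+\eta'}$ for some $\eta'>0$. Let $n$ attain $g(\sqrt K/\ln K)$ and put $r=\Delta-\alpha\cdot n$. By Appendix C,

$$|r|=K^{-(d-1)/2+o(1)}=o(\varsigma\sqrt K).$$

By (11), the total variation distance between $H$ and $H+n+J$ tends to zero. So does the distance between $\mathcal G(0,K\varsigma^2)$ and either of $\mathcal G(r,K\varsigma^2)$ and $\mathcal G(r,(K+1)\varsigma^2)$. The two conditional laws of the exact sum are therefore within total variation distance $\delta$ for small $\varsigma$, which implies privacy. Since $d=m-1$ and $\eta$ is arbitrary, the claim follows. ∎
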